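# Non-Uniform Device Selection Is an Optimal Approximation Algorithm for Worst-Device Stationarity in Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated meta-learning (FML) over a wireless network can collect only a few updates per round. The NUFM algorithm of Yue *et al.* chooses them by a score built on the meta-gradient norm. This choice biases the aggregate, so NUFM does not in general minimize the average loss. We ask what it optimizes instead, and whether any other method could do that better. Let $G$ be the root mean square of the $m$ largest meta-gradient norms, where $m$ is the number of selected devices. Suppose that the meta-functions are $\mu$-strongly convex and $L$-smooth, with Hessians within $\gamma$ of those of a common function. We prove that NUFM with zero penalty weights minimizes the non-convex function $G$ within any factor above
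$$\min\Big\{\frac{L+\mu}{2\sqrt{L\mu}},\ \sqrt{1+\gamma^2/\mu^2}\Big\},$$
at a rate independent of the dimension and the number of devices. We then show that both constants are exact thresholds in large networks. Beating the first under smoothness and strong convexity alone, or the second when $L/\mu$ is a large constant, requires a number of bits exponential in the dimension. This holds for every randomized protocol, even with unlimited local computation. The guarantee extends to wireless scheduling, stochastic gradients, and first-order approximations.

## I. Introduction

Learning at the network edge relies on many small devices, none of which holds enough data to train a good model alone. Federated meta-learning (FML) lets them learn a common initialization, which each device then adapts by a gradient step on its own data [2], [3]. Since a wireless uplink carries only a few models per round, the server must decide whose updates to collect.

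Yue *et al.* [1] make this decision with the NUFM algorithm. Every device reports a scalar score, equal to its squared meta-gradient norm minus a tunable penalty, and the devices with the highest scores upload. The score comes from a bound on the one-round decrease of the average loss. The long-run behavior of NUFM is left open in [1].

Over many rounds, the average loss is not what NUFM minimizes. Take three devices with losses $\theta^2/2$, $\theta^2/2$, and $(\theta-1)^2/2$. Selecting the largest gradient drives the model to a neighborhood of $1/2$, whereas the average is minimized at $1/3$. However, $1/2$ is exactly the point at which the largest gradient is smallest. This suggests a question: *NUFM maximizes the total score over devices in each round. Does it also minimize that maximum over models, and could any other method do better?*

There are two difficulties. The maximum score is a non-convex function of the model, even for strongly convex losses. Moreover, NUFM does not follow the gradient of this function, which involves the Hessians of the meta-functions. Nevertheless, we show that NUFM solves the problem as well as any protocol with subexponential communication can.

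Our contributions are as follows.

- We prove that NUFM approximates the smallest achievable worst-device gradient within any factor above $\min\{\Gamma_1,\Gamma_2\}$, where $\Gamma_1=(\kappa+1)/(2\sqrt\kappa)$, $\kappa=L/\mu$, and $\Gamma_2=\sqrt{1+\gamma^2/\mu^2}$. Nonzero penalty weights add an error proportional to those weights (Theorem 1).
- We prove that neither constant can be improved without exponential communication, for any number of selected devices (Theorem 2).
- We show that the wireless scheduler stops by itself when some model has small enough gradients relative to the radio costs, and that the required margin is sharp. We also allow inexact gradients (Corollaries 1 and 2).
- We show that the usual training objectives give worse ratios. Minimizing the average loss or the worst loss gives $\kappa+1$, and minimizing the worst excess loss gives about $\sqrt\kappa$ (Proposition 1).

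Section II discusses earlier work, and Section III sets up the problem. Sections IV and V give the upper and lower bounds. Extensions and comparisons follow in Sections VI and VII, and Section VIII concludes. The appendices contain the full proofs.

## II. Related Work

Fallah *et al.* [2] analyze FML with uniform device selection and non-convex losses. Lin *et al.* [3] treat the strongly convex case, and Finn *et al.* [4] give conditions under which a meta-function inherits strong convexity and smoothness from its loss.

Gradient norms are widely used for device selection. Amiri *et al.* [5] schedule devices by update norm and channel quality. Marnissi *et al.* [6] select the largest gradients and prove convergence under the assumption that the selected gradient is aligned with the global one. Chen *et al.* [7] sample by norm and reweight to remove the bias, while Cho *et al.* [8] bound the error that biased selection leaves. All of these works measure progress on the average loss.

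Worst-case objectives have mainly been studied for loss values. Kawaguchi and Lu [9] identify the objective that is minimized by keeping the largest losses. Mohri *et al.* [10] minimize the worst loss, Agarwal and Zhang [11] minimize the worst excess loss, and Carmon *et al.* [12] study the oracle complexity of minimizing a maximum. These problems are convex when the losses are. For identical isotropic Hessians and $m=1$, our problem is the minimum enclosing ball problem, and NUFM is a constant-step version of the method of Bădoiu and Clarkson [13].

Several of our tools are borrowed. The number $\Gamma_1^2$ is the constant in the classical Kantorovich inequality. Comparing the devices with a common reference function is familiar from DANE [14]. Bounding a whole trajectory by one pointwise inequality, and matching that bound by a communication barrier, follows Roughgarden's work on the price of anarchy [15], [16]. Our lower bound uses multiparty set disjointness [17], [18], the extension theorem of Wells [19], [20], and subsets of a nearly orthogonal code as in Feldman [21]. The stopping argument in Section VI resembles that for the relaxation method [22].

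To our knowledge, no earlier work gives an approximation ratio for norm-based selection with general strongly convex losses, or a hardness threshold for the worst-device gradient. The best ratio that we can extract from the loss-based objectives above is $\sqrt\kappa$ (Section VII).

## III. Preliminaries and Assumptions

This section recalls NUFM, defines the objective, and states the assumptions.

### A. Federated Meta-Learning and NUFM

Each device $i\in\mathcal N=\{1,\dots,n\}$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and a meta-function
$$F_i(\theta)=f_i(\theta-\alpha\nabla f_i(\theta)),$$
where $\alpha\ge0$ is the adaptation stepsize. We take one local step per round, as in the wireless part of [1]. In round $k$, device $i$ computes $g_i^k=\nabla F_i(\theta^k)$ and reports
$$u_i^k=\|g_i^k\|^2-2\big(\lambda_1+\lambda_2/\sqrt{D_i}\big)\|g_i^k\|. \tag{1}$$
Here $D_i$ is its batch size, and $\lambda_1,\lambda_2\ge0$ are penalty weights. The server takes a set $\mathcal N_k$ of $m$ devices with the largest scores and updates
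$$\theta^{k+1}=\theta^k-\frac{\beta}{|\mathcal N_k|}\sum_{i\in\mathcal N_k}g_i^k. \tag{2}$$
We write $\lambda=\max_i(\lambda_1+\lambda_2/\sqrt{D_i})$.

### B. Worst-Device Stationarity Problem

For vectors $(a_i)$ and a nonempty set $\mathcal S\subseteq\mathcal N$, let
$$\operatorname{rms}_{\mathcal S}(a_i)=\Big(\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\|a_i\|^2\Big)^{1/2}.$$
We study the problem
$$G^*=\min_\theta G(\theta),\qquad G(\theta)=\max_{|\mathcal S|=m}\operatorname{rms}_{\mathcal S}\big(\nabla F_i(\theta)\big). \tag{3}$$
When $\lambda=0$, the quantity $mG(\theta)^2$ is the optimal value of the device selection problem of [1] at $\theta$. When $m=1$, the bound $G(\theta)\le g$ says that $\theta$ is $g$-stationary for every device.

### C. Assumptions

**Assumption 1 (Curvature).** *Each $F_i$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$.*

**Assumption 2 (Similarity).** *There is a function $R$ such that $F_i-R$ is $\gamma$-smooth for every $i$.*

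Under Assumption 1, $G$ is continuous and coercive, so it has a minimizer $\theta^*$. Assumption 2 is optional, and we set $\gamma=\infty$ when it is dropped. It holds with $R=F_1$ if the meta-functions obey a pairwise Hessian bound of the kind used in [1]. The algorithm does not know $R$. We define
$$\kappa=\frac L\mu,\qquad \chi=\frac\gamma\mu,\qquad \Gamma_1=\frac{\kappa+1}{2\sqrt\kappa},\qquad \Gamma_2=\sqrt{1+\chi^2},\qquad \Gamma=\min\{\Gamma_1,\Gamma_2\}.$$

## IV. Approximation Guarantee for Non-Uniform Selection

The objective $G$ need not decrease along (2). We therefore construct a potential that decreases whenever the selected gradients are too large.

### A. One-Round Analysis

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, and fix any $\theta^\circ$. There is a $2L$-smooth and $(\mu\Gamma^2/2)$-strongly convex function $V$, with minimum $V(\theta^\circ)=0$, such that for all $i$ and $\theta$,*
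$$\|\nabla F_i(\theta)-\nabla F_i(\theta^\circ)-\nabla V(\theta)\|\le\sqrt{1-\Gamma^{-2}}\;\|\nabla V(\theta)\|. \tag{4}$$

*Sketch of Proof.* For $\Gamma_1$, we use a multiple of $\|\theta-\theta^\circ\|^2$. For $\Gamma_2$, we add a quadratic of curvature $\gamma^2/\mu$ to the Bregman divergence of $R$. See Appendix A. ∎

Lemma 1 gives one vector field that approximates the change in every device's gradient. It can therefore be applied to any selected set.

**Lemma 2.** *Let $\epsilon\in(0,1/2]$, $\beta=\epsilon/(2L)$, and $q=1-\epsilon^2/(4\kappa)$. Apply (2) with any nonempty set $\mathcal N_k$ and any vectors $g_i^k$. Define*
$$A_k=\operatorname{rms}_{\mathcal N_k}(g_i^k),\qquad B_k=\operatorname{rms}_{\mathcal N_k}\big(\nabla F_i(\theta^\circ)+g_i^k-\nabla F_i(\theta^k)\big).$$
*Then the function $V$ of Lemma 1 satisfies*
$$V(\theta^{k+1})\le qV(\theta^k)-\frac\beta2\Big((1-\epsilon)A_k^2-\frac{\Gamma^2}{1-\epsilon}B_k^2\Big). \tag{5}$$

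*Sketch of Proof.* We express $\langle g_i^k,\nabla V\rangle$ through squared norms and apply (4). See Appendix B. ∎

### B. Approximation Ratio

With exact gradients and $\theta^\circ=\theta^*$, we have $B_k\le G^*$ for every set of $m$ devices. The role of the selection rule is to make $A_k$ control $G(\theta^k)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Run NUFM for $K$ rounds with $\beta=\epsilon/(2L)$, where $\epsilon\in(0,1/2]$. Let $\hat\theta$ be the iterate $\theta^k$, $k<K$, with the smallest $A_k$. Then*
$$G(\hat\theta)\le\frac{\Gamma}{1-\epsilon}\,G^*+2\lambda+r_K,\qquad r_K=\frac{3L\|\theta^0-\theta^*\|}{\sqrt\epsilon}\,e^{-\epsilon^2K/(8\kappa)}. \tag{6}$$

*Sketch of Proof.* The selection rule gives $G(\theta^k)\le A_k+2\lambda$. We then sum (5) with geometric weights. See Appendix C. ∎

The server can compute $A_k$ from the uploads, so identifying $\hat\theta$ needs no extra communication. The rate in (6) does not depend on $n$, $m$, or $d$. Since $\Gamma\le1+\gamma^2/(2\mu^2)$, differences between the Hessians affect the ratio only at second order.

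The term of order $\lambda$ cannot be removed. Take $m=1$, equal penalties, and $F_{1,2}=(\theta\mp a)^2/2$ with $0<a<\lambda$. Started at $\theta=a$, NUFM selects device 1 forever, although $G(a)=G^*+a$ and $\Gamma=1$.

## V. Optimality among All Communication Protocols

A protocol might try to beat $\Gamma$ by using Hessians, memory, or exhaustive local search. This section shows that none of these helps.

### A. System Model

Each device knows its own loss completely and has unlimited computing power. The server has no input. The parties share randomness and may exchange arbitrary messages for any number of rounds, and every message is heard by all parties. The output is a function of the transcript and the shared randomness. The cost of a protocol is the worst-case total number of bits sent.

### B. Problem Formulation

Let $\mathcal F(\kappa,\chi)$ be the class of FML instances that satisfy Assumptions 1 and 2 for some $\mu>0$, with $L=\kappa\mu$ and $\gamma=\chi\mu$. To exclude hardness caused only by numerical precision or a distant starting point, we use a promise problem with a parameter $C\ge1$.

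> **(Q)** All parties are given $g>0$, with the promise that $G^*\le g$ and $G(0)\le2\Gamma g$. Find $\hat\theta$ with $G(\hat\theta)\le Cg$.

Any $C$-approximation for (3) solves (Q). The promise gives $\mu\|\theta^*\|\le G(0)+G^*\le3\Gamma g$. Hence, for $C>\Gamma$, Theorem 1 shows that NUFM with $\lambda=0$ and $\theta^0=0$ solves (Q) in a number of rounds depending only on $\kappa$, $\chi$, and $C$.

### C. A Matching Lower Bound

We first construct a smooth function whose derivative across a hyperplane measures the distance to a given convex set.

**Lemma 3.** *Let $\mathcal K\subseteq\mathbb R^{d-1}$ be closed and convex with $0\in\mathcal K$. Put $p(x)=x-P_{\mathcal K}(x)$, where $P_{\mathcal K}$ is the Euclidean projection. For every $a\in[0,1)$ and $r>0$, there is a $1$-smooth function $\Phi$ on $\mathbb R^{d-1}\times\mathbb R$ that vanishes outside the ball of radius $4r$ and satisfies*
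$$\nabla\Phi(x,0)=\Big(a\,p(x),\ \sqrt{1-a^2}\,\|p(x)\|\Big)\qquad\text{for }\|x\|\le r. \tag{7}$$
*If $a=0$, then $\Phi$ can be taken odd in its last variable.*

*Sketch of Proof.* The variational inequality for projections implies the hypothesis of Wells' theorem with constant exactly one. See Appendix D. ∎

Lemma 3 lets a device hide exponentially many regions of small gradient with no loss in the smoothness constant. We use it in two cases, which correspond to $\Gamma_1$ and $\Gamma_2$:
$$\text{(a) }\ b\in(0,1),\ \ v=\sqrt{1-b^2};\qquad\qquad\text{(b) }\ b>0,\ \ v=1/\sqrt{1+b^2}.$$

**Lemma 4.** *Fix a case, a value of $b$, and $\delta\in(0,1/4]$. There are constants $t_0,c_1,L_0>0$ with the following property. Let $d>t\ge1$ and $N=\lfloor e^{c_1(d-t)}\rfloor$. To each $j\le t$ and each set $\mathcal A_j\subseteq\{1,\dots,N\}$ one can assign an $L_0$-smooth function $H_j\in C^\infty(\mathbb R^d)$, quadratic outside a ball, such that:*

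1. *In case (a), $(1-b)I\preceq\nabla^2H_j\preceq(1+b)I$. In case (b), $\nabla^2H_j\succeq(1-2\delta)I$, and $H_j-R$ is $b$-smooth for one common function $R$.*
2. *$\|\nabla H_j(0)\|\le1+\delta$.*
3. *If $\mathcal A_1,\dots,\mathcal A_t$ have a common element, then some $\theta$ satisfies $\|\nabla H_j(\theta)\|\le v+\delta$ for all $j$.*
4. *If the sets are pairwise disjoint, then at every $\theta$ at most $t_0$ indices satisfy $\|\nabla H_j(\theta)\|<1-\delta$.*

*Sketch of Proof.* The elements of the sets index nearly orthogonal directions. The gradient of $H_j$ has a unit component along the $j$th axis, which shrinks as the model moves in a direction from $\mathcal A_j$. A bounded model can be correlated with only boundedly many of these directions and axes. See Appendix E. ∎

Thus, a model that improves noticeably on the origin for many devices exists only if the hidden sets intersect. This leads to the main result.

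**Theorem 2.** *Fix $\alpha\ge0$, and suppose that one of the following holds:*

- *(a) $\chi=\infty$ and $1\le C<\Gamma_1$;*
- *(b) $0<\chi<\infty$, $1\le C<\Gamma_2$, and $\kappa\ge\kappa_0$, where $\kappa_0$ is a constant depending only on $\chi$ and $C$.*

*There are $n_0,d_0,c_0>0$, depending only on $\kappa$, $\chi$, and $C$, such that the following holds for all $n\ge n_0$, $d\ge d_0$, and $1\le m\le n$. Every protocol that solves (Q) on $\mathcal F(\kappa,\chi)$ with probability at least $2/3$ has cost at least $e^{c_0d}$.*

*Sketch of Proof.* We split the devices into $t$ groups and give group $j$ a small multiple of $H_j$ as its loss. A solution of (Q), followed by one bit per group, decides set disjointness on $N$ elements. See Appendix F. ∎

In both cases, the cost of (Q) jumps at $C=\Gamma$ from a constant number of NUFM rounds to exponentially many bits. Letting $\kappa$ grow in (a) also shows that no constant ratio is attainable with subexponential communication for general smooth convex meta-functions. The same follows for non-convex ones, so some restriction such as Assumption 1 is necessary.

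## VI. Extension to Wireless Networks and First-Order Approximations

### A. Wireless Networks

Sub-problem (SP2) of [1] weighs the scores against radio costs. Assume static channels and $\lambda=0$. Let $W(\mathcal S)$ be the least weighted sum of transmission energy and delay with which the set $\mathcal S$ can upload. We set $W(\emptyset)=0$, and $W(\mathcal S)=\infty$ if $\mathcal S$ is infeasible. Then (SP2) maximizes $\sum_{i\in\mathcal S}u_i^k-W(\mathcal S)$. Assume that $w_0=\min_{\mathcal S\ne\emptyset}W(\mathcal S)/|\mathcal S|$ is positive and finite.

Call a model $\theta$ *silent with margin $C$* if
$$C^2\sum_{i\in\mathcal S}\|\nabla F_i(\theta)\|^2\le W(\mathcal S)\qquad\text{for all }\mathcal S.$$
Margin one means that no upload is worth more than its cost.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon$ and $\beta$ be as in Lemma 2. Suppose that some $\theta^\circ$ is silent with margin $\Gamma/(1-\epsilon)$. If every scheduled set has a nonnegative (SP2) objective, then the scheduler returns the empty set after at most*
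$$1+\frac{4\kappa}{\epsilon^2}\max\Big\{0,\ \ln\frac{4\kappa L^2\|\theta^0-\theta^\circ\|^2}{\epsilon^2w_0}\Big\}$$
*updates. If (SP2) is solved exactly, the final model is silent with margin one.*

*Proof.* See Appendix C. ∎

The margin is sharp. With one resource block and identical devices, finding a silent model under a promised margin $C$ is problem (Q) with $m=1$ and $w_0=C^2g^2$. Theorem 2 therefore applies when $C<\Gamma$.

### B. First-Order and Stochastic Gradients

**Corollary 2.** *In the setting of Theorem 1, let the vectors used in (1) and (2) satisfy*
$$\|g_i^k-\nabla F_i(\theta^k)\|\le\nu\|g_i^k\|+\zeta_i^k,\qquad\mathbb E[(\zeta_i^k)^2]\le\sigma_i^2,$$
*where $0\le\nu\Gamma<1-\epsilon$. Put $\sigma^2=\frac1m\sum_{i\in\mathcal N}\sigma_i^2$. Output $\hat\theta=\theta^k$, $k<K$, with probability proportional to $q^{-k}$. Then*
$$\mathbb E\,G(\hat\theta)\le(1+\nu)\Big(\frac{\Gamma(G^*+\sigma)+r_K}{1-\epsilon-\nu\Gamma}+2\lambda\Big)+\sigma .$$

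*Proof.* See Appendix C. ∎

The errors may be biased and correlated with the selection, so the same mini-batch can serve for both the score and the upload. Rounding errors are also covered. If each $f_i$ is $L_f$-smooth, the first-order direction $\nabla f_i(\theta-\alpha\nabla f_i(\theta))$ satisfies the error bound with $\nu=\alpha L_f$ and $\zeta_i^k=0$. For small $\alpha$, dropping the Hessian therefore changes the ratio slightly and creates no additive error floor.

## VII. Comparison with Baselines

We compare NUFM with the exact minimizers of three standard objectives. All examples in this section use $\alpha=0$.

**Proposition 1.** *Let $m=1$. The supremum of $G/G^*$ over instances satisfying Assumption 1 is as given in the first three rows of Table I.*

**Table I. Worst-case approximation ratios.**

| Method | Ratio |
|---|---|
| Minimize the average loss, as in [2] | $\kappa+1$ |
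| Minimize the worst loss, as in [10] | $\kappa+1$ |
| Minimize the worst excess loss, as in [11] | between $\frac{\kappa+1}{\sqrt\kappa+1}$ and $\sqrt\kappa$ |
| NUFM with $\lambda=0$ (Theorems 1 and 2) | $\frac{\kappa+1}{2\sqrt\kappa}$ |

*Proof.* In the first two rows, the output $\theta$ minimizes a convex combination of the $F_i$. The gradient of that combination at $\theta^*$ has norm at most $G^*$. Hence $\mu\|\theta-\theta^*\|\le G^*$ and $G(\theta)\le(1+\kappa)G^*$. The upper bound in the third row follows from
$$\|\nabla F_i\|^2/(2L)\le F_i-\min F_i\le\|\nabla F_i\|^2/(2\mu).$$

For the lower bounds, take $d=1$, $F_i'(\theta)=\mu\theta-1$ for $i<n$, and $F_n'(\theta)=L\theta+1$. Then $G^*=1$ and $G(1/\mu)=\kappa+1$. The minimizer of the average tends to $1/\mu$ as $n\to\infty$. The minimizer of the worst loss equals $1/\mu$ once a large constant is added to $F_1$. The worst excess loss is minimized where $1+L\theta=\sqrt\kappa(1-\mu\theta)$, and there $G=(\kappa+1)/(\sqrt\kappa+1)$. ∎

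For this objective, non-uniform selection thus improves on the target of uniform selection by a worst-case factor of exactly $2\sqrt\kappa$.

## VIII. Conclusion

We have shown that NUFM approximately minimizes the optimal value of its own selection problem. With zero penalty weights, its ratio is the best attainable with subexponential communication, both in terms of the condition number and in terms of Hessian similarity.

The results have limits. Theorem 1 concerns the best iterate with one local step. Theorem 2 needs a sufficiently large number of devices, and its instances have a small product $\alpha L$. We have not determined the threshold for a fixed small network, for a prescribed Hessian Lipschitz constant, or for the intermediate range in which both $\kappa$ and $\chi$ restrict the instance.

## Appendix A: Proof of Lemma 1

Write $x=\theta-\theta^\circ$ and $\Delta_i=\nabla F_i(\theta)-\nabla F_i(\theta^\circ)$. Inequality (4) is trivial at $x=0$, so assume that $x\ne0$.

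**Case $\Gamma=\Gamma_1$.** Take $V=\frac{L+\mu}4\|x\|^2$. Its curvature $(L+\mu)/2$ lies between $\mu\Gamma_1^2/2=(L+\mu)^2/(8L)$ and $2L$. The function $F_i-V$ is $\frac{L-\mu}2$-smooth, so
$$\|\Delta_i-\nabla V(\theta)\|\le\frac{L-\mu}2\|x\|=\frac{L-\mu}{L+\mu}\|\nabla V(\theta)\|.$$
Since $\big(\frac{L-\mu}{L+\mu}\big)^2=1-\Gamma_1^{-2}$, this is (4).

**Case $\Gamma=\Gamma_2<\Gamma_1$.** Put $c=\gamma^2/\mu$, so that $\mu\Gamma^2=\mu+c$. The inequality $\Gamma_2<\Gamma_1$ gives $c<(L-\mu)^2/(4L)\le L/4$, and hence $\gamma=\sqrt{c\mu}\le L/2$. Take
$$V(\theta)=R(\theta)-R(\theta^\circ)-\langle\nabla R(\theta^\circ),x\rangle+\frac c2\|x\|^2 .$$
Since $F_1-R$ is $\gamma$-smooth, the curvature of $V$ lies between $\mu-\gamma+c$ and $L+\gamma+c\le2L$. The lower value is at least $(\mu+c)/2$, because $\gamma=\sqrt{c\mu}\le(\mu+c)/2$.

By Assumption 2, $\nabla V(\theta)=\Delta_i+e+cx$ with $\|e\|\le\gamma\|x\|$. Let $\xi=\langle e,x\rangle/\|x\|^2$. Using $\gamma^2=c\mu$, we get
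$$\|\nabla V(\theta)-\Delta_i\|^2\le(\gamma^2+2c\xi+c^2)\|x\|^2=c(\mu+c+2\xi)\|x\|^2 .$$
Strong convexity of $F_i$ gives $\langle\nabla V(\theta),x\rangle\ge(\mu+c+\xi)\|x\|^2\ge0$. Therefore,
$$\|\nabla V(\theta)\|^2\ge(\mu+c+\xi)^2\|x\|^2\ge(\mu+c)(\mu+c+2\xi)\|x\|^2 .$$
These two bounds give (4), since $c/(\mu+c)=1-\Gamma^{-2}$. ∎

## Appendix B: Proof of Lemma 2

Let $w=\nabla V(\theta^k)$ and $\eta=\sqrt{1-\Gamma^{-2}}$. Let $\bar g$ be the mean of the $g_i^k$ over $\mathcal N_k$. Since $V$ is $2L$-smooth and $\|\bar g\|\le A_k$,
$$V(\theta^{k+1})\le V(\theta^k)-\beta\langle\bar g,w\rangle+\frac{\beta\epsilon}2A_k^2. \tag{8}$$
By (4) and the triangle inequality, $\operatorname{rms}_{\mathcal N_k}(g_i^k-w)\le B_k+\eta\|w\|$. Expanding the square of the left side gives
$$2\langle\bar g,w\rangle\ge A_k^2+\|w\|^2-(B_k+\eta\|w\|)^2 .$$
Put $s=(1-\epsilon)\Gamma^{-2}\in(0,1)$. We have
$$(B_k+\eta\|w\|)^2\le\frac{B_k^2}s+\frac{\eta^2\|w\|^2}{1-s},\qquad 1-\frac{\eta^2}{1-s}=\frac{\epsilon\Gamma^{-2}}{1-s}\ge\epsilon\Gamma^{-2}.$$
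Strong convexity of $V$ gives $\|w\|^2\ge\mu\Gamma^2V(\theta^k)$. Hence
$$2\langle\bar g,w\rangle\ge A_k^2-\frac{\Gamma^2}{1-\epsilon}B_k^2+\epsilon\mu V(\theta^k).$$
Substituting this into (8) proves (5), because $\beta\epsilon\mu/2=1-q$. ∎

## Appendix C: Proofs of Theorem 1 and Corollaries 1 and 2

### A. Two Common Bounds

Let $\tilde G_k=\max_{|\mathcal S|=m}\operatorname{rms}_{\mathcal S}(g_i^k)$. A set attaining this maximum has mean score at least $\tilde G_k^2-2\lambda\tilde G_k$. The set $\mathcal N_k$ has the largest mean score, and that score is at most $A_k^2$. Thus $\tilde G_k(\tilde G_k-2\lambda)\le A_k^2$, which implies
$$\tilde G_k\le A_k+2\lambda. \tag{9}$$

Next, take $\theta^\circ=\theta^*$. For $0\le k<K$, let $\pi_k$ be the probabilities proportional to $q^{K-1-k}$, and write $[X]=(\sum_k\pi_kX_k^2)^{1/2}$. We unroll (5), using $V\ge0$ and $\sum_kq^{K-1-k}\ge1$, to obtain
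$$(1-\epsilon)[A]^2\le\frac{\Gamma^2}{1-\epsilon}[B]^2+\frac{2q^KV(\theta^0)}\beta .$$
Since $V(\theta^0)\le L\|\theta^0-\theta^*\|^2$ and $\epsilon\le1/2$, it follows that
$$[A]\le\frac\Gamma{1-\epsilon}[B]+r_K. \tag{10}$$

### B. Proof of Theorem 1

With exact gradients, $\tilde G_k=G(\theta^k)$ and $B_k\le G^*$. Since $\min_kA_k\le[A]$, inequalities (9) and (10) give (6). ∎

### C. Proof of Corollary 1

Suppose that rounds $0,\dots,k$ all schedule nonempty sets. In each such round $l$,
$$A_l^2\ge\frac{W(\mathcal N_l)}{|\mathcal N_l|}\ge\max\Big\{w_0,\ \frac{\Gamma^2B_l^2}{(1-\epsilon)^2}\Big\}.$$
Thus (5) gives $V(\theta^k)\le q^kV(\theta^0)$. By the curvature bounds on $V$,
$$\|\theta^k-\theta^\circ\|^2\le4\kappa q^k\|\theta^0-\theta^\circ\|^2.$$
Smoothness gives $A_k\le B_k+L\|\theta^k-\theta^\circ\|$, and we also have $B_k\le(1-\epsilon)A_k$. Therefore,
$$w_0\le A_k^2\le4\kappa L^2\epsilon^{-2}q^k\|\theta^0-\theta^\circ\|^2 .$$
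Taking logarithms gives the stated bound on $k+1$. If the empty set solves (SP2), no set has a positive objective, so the model is silent with margin one. ∎

### D. Proof of Corollary 2

Let $Z_k^2=\frac1m\sum_{i\in\mathcal N}(\zeta_i^k)^2$. Then $B_k\le G^*+\nu A_k+Z_k$. On every sample path, (10) gives
$$[A]\le\frac{\Gamma(G^*+[Z])+r_K}{1-\epsilon-\nu\Gamma}.$$
By the error bound and (9), $G(\theta^k)\le(1+\nu)(A_k+2\lambda)+Z_k$. We average this with the weights $\pi_k$ and take expectations. Jensen's inequality gives $\mathbb E\big([Z]\big)\le\sigma$, which completes the proof. ∎

## Appendix D: Proof of Lemma 3

We use the following theorem of Wells [19], in the form of [20, Theorem 3.4].

> Let $E\subseteq\mathbb R^d$, $\phi:E\to\mathbb R$, and $J:E\to\mathbb R^d$. Suppose that, for all $X,X'\in E$,
> $$\Big|\phi(X)-\phi(X')-\tfrac12\langle J(X)+J(X'),X-X'\rangle\Big|\le\tfrac14\|X-X'\|^2-\tfrac14\|J(X)-J(X')\|^2. \tag{11}$$
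> Then there is a $1$-smooth function $\Phi$ on $\mathbb R^d$ with $\Phi=\phi$ and $\nabla\Phi=J$ on $E$.

Let $E$ be the union of the disk $\{(x,0):\|x\|\le r\}$ and the exterior $\{X:\|X\|\ge4r\}$. On the disk, let $\phi=\frac a2\|p(x)\|^2$, and let $J$ be the right side of (7). On the exterior, let $\phi=0$ and $J=0$. Condition (11) is trivial for two exterior points.

**Two points of the disk.** Write $x=z+p$ and $x'=z'+p'$, where $z$ and $z'$ are the projections onto $\mathcal K$. By the variational inequality for projections,
$$U=\langle p,z-z'\rangle\ge0,\qquad U'=\langle p',z'-z\rangle\ge0.$$
The left side of (11) equals $\frac a2|\langle p+p',z-z'\rangle|=\frac a2|U-U'|$. Moreover,
$$\|J(X)-J(X')\|^2=a^2\|p-p'\|^2+(1-a^2)(\|p\|-\|p'\|)^2\le\|p-p'\|^2 .$$
Hence the right side of (11) is at least
$$\tfrac14\big(\|x-x'\|^2-\|p-p'\|^2\big)=\tfrac14\|z-z'\|^2+\tfrac12(U+U'),$$
and (11) holds.

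**One point of each kind.** Since $0\in\mathcal K$, we have $\|p(x)\|\le r$ on the disk. Thus $|\phi|\le r^2/2$ and $\|J\|\le r$ there. The distance $D$ between the two points is at least $3r$. Condition (11) follows from $r^2/2+rD/2\le D^2/4-r^2/4$, which is equivalent to $(D-3r)(D+r)\ge0$.

The theorem now provides $\Phi$. If $a=0$, the function $\frac12(\Phi(x,y)-\Phi(x,-y))$ is odd in $y$, is $1$-smooth, and has the same values and gradients on $E$. ∎

## Appendix E: Proof of Lemma 4

### A. Construction

We choose the parameters as follows.

| Case | $a$ | $\mu_0$ | $s$ |
|---|---|---|---|
| (a) | $b$ | $1-b$ | $b/\sqrt{1-b^2}$ |
| (b) | $0$ | $1/2$ | $b/(1+b^2)$ |

In this appendix, let $\epsilon=\delta/(1+2b)$ and $r=3/\mu_0$. In both cases $s+\epsilon\le r$, and direct substitution gives
$$s^2(1-ab)^2+\big(1-bs\sqrt{1-a^2}\big)^2=v^2. \tag{12}$$

**The code.** Let $e_1,\dots,e_d$ be the standard basis. Put $\epsilon_0=\epsilon^2/(2r^2)$ and $c_1=\epsilon_0^2/4$. There are unit vectors $z_1,\dots,z_N$ in the span of $e_{t+1},\dots,e_d$ with pairwise inner products at most $\epsilon_0$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability by $\binom N2e^{-\epsilon_0^2(d-t)/2}<1$.

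Suppose that $\|\theta\|\le r$ and that $T$ of these vectors satisfy $\langle z_l,\theta\rangle>\epsilon$. Applying the Cauchy–Schwarz inequality to their sum gives $T^2\epsilon^2\le r^2(T+T^2\epsilon_0)$. Hence
$$T\le2r^2/\epsilon^2. \tag{13}$$

**The private parts.** For $j\le t$, write $\theta=x_j+y_je_j$ with $x_j\perp e_j$, and let $y=(y_1,\dots,y_t)$. Apply Lemma 3 in the coordinates $(x_j,y_j)$ to the set
$$\mathcal K_j=\{x\in e_j^\perp:\ \langle z_l,x\rangle\le\epsilon\text{ for all }l\in\mathcal A_j\},$$
and call the resulting function $\Phi_j$. Note that $\nabla\Phi_j(0)=0$.

Fix even $C^\infty$ probability densities $\varphi_1$ on $\mathbb R^{d-1}$ and $\varphi_2$ on $\mathbb R$, both supported within radius $\epsilon/2$. We choose $\varphi_2$ to depend only on $\epsilon$, and put $\ell=\int|\varphi_2'|$. Let $\Psi_j$ be the convolution of $\Phi_j$ with $\varphi_1(x_j)\varphi_2(y_j)$. Then $\Psi_j$ is $C^\infty$ with compact support, and
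$$\|\nabla^2\Psi_j\|\le1,\qquad\|\nabla\Psi_j-\nabla\Phi_j\|\le\epsilon,\qquad\|\partial_{y_j}\nabla^2\Psi_j\|\le\ell. \tag{14}$$
In case (b), $\Psi_j$ is odd in $y_j$, so it vanishes on $e_j^\perp$. The last bound in (14) then gives
$$\|\nabla^2_{x_j}\Psi_j\|\le\ell\,|y_j|. \tag{15}$$

**The common part.** In case (a), let $R=\frac12\|\theta\|^2$. In case (b), fix a convex $C^\infty$ function $\omega$ that vanishes on $(-\infty,1]$ and has slope one on $[2,\infty)$. Let
$$R=\frac12\|\theta\|^2+\frac\Lambda2\|y\|^2+\frac{br^2}2\,\omega(Q),\qquad Q=\frac{\|\theta\|^2}{r^2}+\frac{\|y\|^2}{h^2},$$
where $\Lambda=b+b^2/\epsilon$ and $h=\epsilon/(2b\ell)$. In both cases, $|\partial_{y_j}R|\ge|y_j|$ everywhere, and $\nabla R(\theta)=\theta$ when $y=0$ and $\|\theta\|\le r$.

Finally, define
$$H_j(\theta)=R(\theta)+y_j-b\,\Psi_j(\theta).$$
This function is $C^\infty$ and is quadratic outside a ball.

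### B. Properties 1 and 2

Property 1 in case (a) follows from (14), and we may take $L_0=2$.

In case (b), $H_j-R$ is $b$-smooth by (14). Where $Q\ge2$, we have $\nabla^2R\succeq(1+b)I$, so $\nabla^2H_j\succeq I$. Where $Q\le2$, we have $|y_j|\le2h$, so (15) gives $b\|\nabla^2_{x_j}\Psi_j\|\le\epsilon$. Since $\omega(Q)$ is convex, the second derivative of $H_j$ in a direction $\xi+\psi e_j$ with $\xi\perp e_j$ is then at least
$$\|\xi\|^2+(1+\Lambda)\psi^2-\epsilon\|\xi\|^2-2b\|\xi\||\psi|-b\psi^2\ \ge\ (1-2\epsilon)\|\xi\|^2+\psi^2 .$$
Here we used $2b\|\xi\||\psi|\le\epsilon\|\xi\|^2+b^2\psi^2/\epsilon$. As $\epsilon\le\delta$, Property 1 follows.

To bound the curvature from above in case (b), note that $0\le\omega'\le1$ and that $\omega''(Q)=0$ for $Q\ge2$. Also,
$$\|\nabla^2Q\|\le2(r^{-2}+h^{-2}),\qquad\|\nabla Q\|^2\le4(r^{-2}+h^{-2})Q.$$
Thus $\|\nabla^2H_j\|\le L_0$ for a constant $L_0$ depending only on $b$ and $\delta$.

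In both cases, $H_j$ is $\mu_0$-strongly convex, and $\|\nabla H_j(0)\|\le1+b\epsilon\le1+\delta$. The latter bound is Property 2.

### C. Property 3

Let $l$ belong to all the sets, and take $\theta=(s+\epsilon)z_l$. The point $\epsilon z_l$ lies in $\mathcal K_j$. It is also the projection of $\theta$ onto the halfspace $\langle z_l,\cdot\rangle\le\epsilon$, which contains $\mathcal K_j$. Hence $\theta-P_{\mathcal K_j}(\theta)=sz_l$ for every $j$. By (7) and (14), $\nabla H_j(\theta)$ is within $b\epsilon$ of
$$\big(s(1-ab)+\epsilon\big)z_l+\big(1-bs\sqrt{1-a^2}\big)e_j .$$
By (12), $\|\nabla H_j(\theta)\|\le v+(1+b)\epsilon\le v+\delta$.

### D. Property 4

We may assume that $\|\nabla H_i(\theta)\|<1$ for some $i$. Strong convexity and Property 2 then give $\|\theta\|\le3/\mu_0=r$. Since $\|\nabla\Psi_i(\theta)\|\le r+\epsilon$, we also have $\|\nabla R(\theta)\|\le3+br$.

Call an index $j$ exceptional if $|\partial_{y_j}R(\theta)|>\epsilon$ or $x_j\notin\mathcal K_j$. The first condition holds for at most $(3+br)^2/\epsilon^2$ indices. The second requires some $l\in\mathcal A_j$ with $\langle z_l,\theta\rangle>\epsilon$. The sets are disjoint, so by (13) it holds for at most $2r^2/\epsilon^2$ indices. The number of exceptional indices is therefore at most
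$$t_0=\big((3+br)^2+2r^2\big)/\epsilon^2 .$$

For any other $j$, we have $|y_j|\le\epsilon$, and (7) gives $\nabla\Phi_j(x_j,0)=0$. Hence $\|\nabla\Psi_j(\theta)\|\le2\epsilon$, and
$$\partial_{y_j}H_j(\theta)\ge-\epsilon+1-2b\epsilon=1-\delta .$$
This proves Property 4. ∎

## Appendix F: Proof of Theorem 2

We use the following result of Alon *et al.* [17]. See [18] for later refinements.

> Suppose that $t\ge2$ players hold subsets of $\{1,\dots,N\}$. The subsets are promised either to be pairwise disjoint, or to share one element and be otherwise pairwise disjoint. For fixed $t$, any randomized blackboard protocol that distinguishes these cases with probability at least $2/3$ sends $\Omega(N)$ bits, even with shared randomness.

### A. Choice of Constants

Choose $b>0$ with $Cv<1$, subject to $b<(\kappa-1)/(\kappa+1)$ in case (a) and $b<\chi$ in case (b). This is possible because $1/v$ increases to $\Gamma_1$ or $\Gamma_2$, respectively, as $b$ approaches its upper limit.

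Choose $\delta\in(0,1/4]$ with $C(v+2\delta)<1-2\delta$. In case (b), also require $b/(1-2\delta)<\chi$, and take $\kappa_0>L_0/(1-2\delta)$ so large that $\Gamma=\Gamma_2$ for all $\kappa\ge\kappa_0$. In both cases, $v>1/\Gamma$. Finally, choose an integer $t>\max\{2t_0,1\}$ with
$$C(v+2\delta)<(1-2\delta)\sqrt{1-2t_0/t}, \tag{16}$$
and put $n_0=t$.

### B. Realization as Meta-Functions

Take the loss $\varsigma H_j$, where $\varsigma>0$ is a small scale, and let $\tilde\alpha=\alpha\varsigma$. Its meta-function is $\varsigma\tilde H_j$, where $\tilde H_j(\theta)=H_j(\theta')$ and $\theta'=\theta-\tilde\alpha\nabla H_j(\theta)$. With $M=I-\tilde\alpha\nabla^2H_j(\theta)$, we have
$$\nabla\tilde H_j(\theta)=M\nabla H_j(\theta'),\qquad\nabla^2\tilde H_j(\theta)=M\nabla^2H_j(\theta')M-\tilde\alpha\nabla^3H_j(\theta)[\nabla H_j(\theta')].$$
For $\tilde\alpha L_0<1$, the first identity and smoothness give
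$$(1-\tilde\alpha L_0)^2\|\nabla H_j(\theta)\|\le\|\nabla\tilde H_j(\theta)\|\le(1+\tilde\alpha L_0)^2\|\nabla H_j(\theta)\|.$$

The second identity shows that $\nabla^2\tilde H_j\to\nabla^2H_j$ uniformly on $\mathbb R^d$ as $\tilde\alpha\to0$. Indeed, for small $\tilde\alpha$ we have $\|\theta'\|\ge\|\theta\|/2-1$. Outside a fixed ball, both $\theta$ and $\theta'$ therefore lie in the region where $H_j$ is quadratic. Inside that ball, the convergence is uniform by compactness.

For a given $d$, there are finitely many functions $H_j$, and the inequalities imposed on $b$ and $\kappa_0$ are strict. We can thus fix a single $\varsigma$ with two properties. Every instance formed from these losses lies in $\mathcal F(\kappa,\chi)$. In addition, the functions $\tilde H_j$ satisfy Properties 2–4 of Lemma 4 with $2\delta$ in place of $\delta$ and the same $t_0$.

### C. Reduction

Suppose that a protocol solves (Q) with cost $S$. Split the $n\ge t$ devices into $t$ groups of at most $2n/t$ devices each. Player $j$ holds $\mathcal A_j$ and simulates group $j$, whose devices all have the loss $\varsigma H_j$. Set $g=\varsigma(v+2\delta)$.

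The players run the protocol. If it produces no output within $S$ bits, they answer "disjoint." Otherwise, they all know $\hat\theta$, and each player $j$ announces whether $\|\nabla\tilde H_j(\hat\theta)\|<1-2\delta$. They answer "intersecting" exactly when more than $t_0$ players say yes.

If the sets are pairwise disjoint, Property 4 makes the answer correct regardless of what the protocol does.

If the sets share an element, Properties 2 and 3 give $G^*\le g$ and $G(0)\le2\varsigma\le2\Gamma g$. The promise of (Q) holds, so $G(\hat\theta)\le Cg$ with probability at least $2/3$. On this event, more than $t_0$ players say yes. Otherwise, (16) would give, for every value of $m$,
$$G(\hat\theta)^2\ge\frac1n\sum_{i\in\mathcal N}\|\nabla F_i(\hat\theta)\|^2\ge\Big(1-\frac{2t_0}t\Big)\varsigma^2(1-2\delta)^2>C^2g^2 .$$

The players therefore decide disjointness with $S+t$ bits. Hence $S+t=\Omega(N)$, where $N=\lfloor e^{c_1(d-t)}\rfloor$ and $t$ is a constant. Taking $c_0=c_1/2$ and $d_0$ large enough completes the proof. ∎
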